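# What retuning the neighbours buys: optimal decay rates of plug-and-play microgrids with a common R/L ratio

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

## Abstract

We ask how fast decentralized linear time-invariant controllers with integrators can make an Islanded microGrid (ImG) converge, if the bound on transients must not depend on the size of the network. We keep the line dynamics and assume bounded local parameters and a common ratio $\rho=R/L$. Loop currents, which no controller can affect, are disregarded.

For ImGs whose normalized Laplacian has its nonzero eigenvalues in $[\mu,\nu]$, with $0\le\mu<1<\nu$ and $\mu+\nu\le2$, we compute the supremum of the achievable rates in closed form. Plug-and-Play (PnP) design, in which only neighbours retune, has the same supremum as controllers of any order tuned with the whole model. We also compute the supremum for line-independent design. It is strictly smaller when $\mu>0$ and units may differ in how strongly they are connected. For arbitrarily large ImGs with at most $d\ge3$ lines per unit and angular frequency $\omega_0$, the sharp limit is $\frac12\big(\rho+\sqrt{(d-1)\rho^2+(d-2)\omega_0^2}\big)$.

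## 1 Introduction

In an ImG, voltage and frequency are set by the Distributed Generation Units (DGUs) themselves. Since DGUs join and leave over time, it matters how much of the network model each of them needs. In the PnP scheme of Riverso, Sarzo and Ferrari-Trecate [1], a controller with integral action is computed from one DGU, its lines and two global scalars. A plug-in therefore forces the neighbours to retune.

Later work showed that stability does not require this. Line-independent controllers are given in [2], and [3, 4] provide local stability conditions that account for line dynamics. Recent papers also give local sufficient conditions for a prescribed decay rate [5, 6], but do not determine which rates are achievable.

In this paper we ask what retuning is worth in terms of speed, and whether retuning the whole network would be worth more. Under the assumptions listed in the abstract, Theorem 1 answers both questions exactly. Retuning one scalar gain at each neighbour is enough to approach the optimal worst-case rate, and the loss from not retuning has a closed form. We use the full electrical model of [1], because feedback cannot move the line eigenvalues in its quasi-stationary approximation.

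The upper bound comes from the integrators. Each DGU on a path adds a zero at the origin to the signals that cross it, while the total flux of the path responds only to the voltages at its ends. Removing this flux faster than its natural rate then requires a transient that grows exponentially with the distance.

Several earlier ideas are close to ours. The cost of limited model information is studied, for quadratic costs, in [7]. Limitations for strings with heterogeneous controllers are proved in [8], and the role of expander graphs in consensus with fixed gains is described in [9]. Our controller is built on the conformal map of Tannenbaum's gain margin problem [10], which was applied to consensus rates in [11]. That method proves optimality only when all nodes use the same controller. Our upper bound allows a different, centrally tuned controller at every node. It counts hops, as do the Alon–Boppana bound [12] and lower bounds in distributed optimization [13].

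Section 2 describes the model. Section 3 contains the upper bound, the controllers and the optimal rates. Section 4 evaluates the formulas in two scenarios, and Section 5 concludes.

## 2 Microgrid model

Consider $N\ge2$ DGUs joined by lines that form a connected graph with incidence matrix $B$. Loads and references are constant, and all variables are complex $dq$ deviations from the equilibrium. With $\omega_0>0$, the model of [1] is

$$
\begin{aligned}
C_i(\dot V_i+j\omega_0V_i)&=k_iI_{ti}-(BI)_i,\\
L_{ti}(\dot I_{ti}+j\omega_0I_{ti})&=-R_{ti}I_{ti}-k_iV_i+u_i,\\
L_e(\dot I_e+j\omega_0I_e)&=-R_eI_e+(B^TV)_e .
\end{aligned}\tag{1}
$$

Here $V_i$, $I_{ti}$ and $u_i$ are the terminal voltage, filter current and converter voltage of DGU $i$, and $I_e$ is the current in line $e$. The *strength* of DGU $i$ is $D_i=\sum_{e\ni i}1/L_e$.

**Assumption 1.**

(i) All lines have the same ratio $R_e/L_e=\rho>0$.

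(ii) The parameters $(C_i,L_{ti},R_{ti},k_i)$ lie in a fixed compact set $\Theta\subset(0,\infty)^4$, and the strengths lie in a fixed interval $[D_-,D_+]\subset(0,\infty)$.

Part (i) describes lines of different lengths made of one type of cable. Put

$$p=-\rho-j\omega_0,\qquad L=\operatorname{diag}(L_e),\qquad D=\operatorname{diag}(D_i).$$

The line equations become $L\dot I=pLI+B^TV$. The normalized Laplacian $D^{-1}BL^{-1}B^T$ has its spectrum in $[0,2]$, and its least nonzero eigenvalue is the *gap*. We write $\mathcal F(\mu,\nu)$ for the family of all ImGs, of all sizes, that satisfy Assumption 1 and whose normalized Laplacian has its nonzero eigenvalues in $[\mu,\nu]$.

A state is *loop-free* if $LI\in\operatorname{range}B^T$. Every $I$ is uniquely the sum of a loop-free part and a *loop current* in $\ker B$. The loop current evolves as $e^{pt}$ whatever the inputs are, and it does not enter the DGU equations. Equilibria are loop-free, so steps in loads or references do not excite it.

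## 3 Optimal Plug-and-Play decentralized voltage control

### 3.1 Decentralized control schemes with integrators

A *local controller* is a proper finite-dimensional linear time-invariant system that computes $u_i$ from $V_i$, $I_{ti}$ and the currents of the lines at DGU $i$. As in [1], its state contains the integrator $\dot v_i=-V_i$. It may have any order and may treat the $d$ and $q$ components differently.

A *design* assigns local controllers to every ImG in a family $\mathcal F$. It may always use constants common to the whole family. We compare three kinds of design.

- **Centrally tuned (C).** Each local controller may depend on the whole ImG.
- **Plug-and-Play (PnP).** Controller $i$ measures only $V_i$ and $I_{ti}$. It depends only on the parameters of DGU $i$ and of its lines.
- **Line-independent (LI).** Controller $i$ measures only $V_i$ and $I_{ti}$. It depends only on the parameters of DGU $i$.

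Transients are measured by the energy $E=\sum_i(C_i|V_i|^2+L_{ti}|I_{ti}|^2)+\sum_eL_e|I_e|^2$ and the cost

$$J_\alpha=\sup\frac1{E(0)}\int_0^\infty e^{2\alpha t}E(t)\,dt .$$

The supremum is over nonzero loop-free initial states in which the controller states are zero.

**Definition 1.** A design has *rate* $\alpha>0$ on $\mathcal F$ if all its closed loops are asymptotically stable and $\sup_{\mathcal F}J_\alpha<\infty$. The suprema of the rates of the three kinds of design are denoted by $\alpha_{\rm LI}\le\alpha_{\rm PnP}\le\alpha_{\rm C}$.

**Problem 1.** Compute $\alpha_{\rm LI}$, $\alpha_{\rm PnP}$ and $\alpha_{\rm C}$ for $\mathcal F(\mu,\nu)$.

The answer involves the strictly decreasing function

$$\bar\alpha(\kappa)=\frac\rho2+\sqrt{\frac{\rho^2}4+(\rho^2+\omega_0^2)\frac{\sqrt\kappa}{(\sqrt\kappa-1)^2}},\qquad 1<\kappa\le\infty,\tag{2}$$

where $\bar\alpha(\infty)=\rho$. We also set

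$$\lambda=\frac{|p+2\alpha|}{|p|}=\sqrt{1+\frac{4\alpha(\alpha-\rho)}{\rho^2+\omega_0^2}},\qquad \Lambda(\kappa)=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\Lambda(\infty)=1 .$$

For $\alpha>0$, the differences $\alpha-\bar\alpha(\kappa)$ and $\lambda-\Lambda(\kappa)$ have the same sign.

### 3.2 A bound valid for all local controllers

For a set $U$ of DGUs, let $C(U)=\sum_{i\in U}C_i$. Let $w(U)$ be the sum of $1/L_e$ over the lines between $U$ and its complement $U^c$. Distances are counted in lines.

**Proposition 1.** Let Assumption 1(i) hold and let $\alpha>\rho$. Let $X\subseteq U$ and $Y\subseteq U^c$ be nonempty, with $\operatorname{dist}(X,U^c)\ge r$ and $\operatorname{dist}(Y,U)\ge r$ for an integer $r\ge1$. Then all stabilizing local controllers satisfy

$$J_\alpha\ \ge\ \frac{2(\alpha-\rho)\,\lambda^{2r}}{w(U)\,\big(C(X)^{-1}+C(Y)^{-1}\big)} .\tag{3}$$

*Proof.* Assume $J_\alpha<\infty$. Take $LI(0)=B^T\mathbf 1_U$, where $\mathbf 1_U$ is the indicator of $U$, and set all other states to zero. This state is loop-free and $E(0)=w(U)$. By stability, the Laplace transforms of all states are analytic at $0$. We say that a signal has *order* $n$ if the transforms of its $d$ and $q$ components are $O(s^n)$ as $s\to0$.

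*Step 1: each DGU raises the order by one.* In real coordinates, write controlled DGU $i$ as

$$\dot x_i=A_ix_i+\Gamma_i\iota_i,\qquad V_i=H_ix_i,\qquad v_i=T_ix_i,$$

where $\iota_i$ collects the currents of its lines. The integrator equation gives $T_iA_i=-H_i$ and $T_i\Gamma_i=0$.

If $A_ix=0$, then $H_ix=0$, so $x$ padded with zeros is an equilibrium of the whole closed loop. Stability forces $x=0$. Hence $A_i$ is invertible and $H_iA_i^{-1}\Gamma_i=-T_i\Gamma_i=0$. The transfer matrix from $\iota_i$ to $V_i$ is therefore analytic at $0$ and vanishes there.

*Step 2: if DGU $i$ is at distance at least $n$ from the other side of the cut, then $V_i$ has order $n$.* Step 1 gives the case $n=1$. Suppose the distance is at least $n+1\ge2$. No line at $i$ crosses the cut, so these lines start with zero current. By induction, the voltages at both their ends have order $n$. Since $p\ne0$, so do their currents. By Step 1, $V_i$ has order $n+1$.

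*Step 3: flux balance.* Define $\phi$ by $\dot\phi=p\phi+V$ and $\phi(0)=\mathbf 1_U$, so that $LI=B^T\phi$. Let

$$\ell(y)=\sum_{i\in X}\frac{C_iy_i}{C(X)}-\sum_{i\in Y}\frac{C_iy_i}{C(Y)},\qquad f=\ell(V),\qquad g=\ell(\phi).$$

The functional $\ell$ vanishes on $\ker B^T$, which consists of the constant vectors. Thus $g$ is a fixed linear function of $I$. Since $J_\alpha<\infty$, both $e^{\alpha t}f$ and $e^{\alpha t}g$ are in $L^2$. Their Laplace transforms $\hat f$ and $\hat g$ are then analytic in $\operatorname{Re}s>-\alpha$, which contains $p$. From $(s-p)\hat g=1+\hat f$ we get $\hat f(p)=-1$.

*Step 4: interpolation.* By Step 2, the rational function $\hat h(s)=\hat f(s)\,(s+2\alpha)^r/s^r$ is analytic in the same half-plane. On the line $\operatorname{Re}s=-\alpha$ it has the same modulus as $\hat f$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\lambda^{2r}=|\hat h(p)|^2\le\frac{\int_0^\infty e^{2\alpha t}|h|^2dt}{2(\alpha-\rho)}=\frac{\int_0^\infty e^{2\alpha t}|f|^2dt}{2(\alpha-\rho)} .$$

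Finally, $|f|^2\le\big(C(X)^{-1}+C(Y)^{-1}\big)E$, and (3) follows. ∎

**Remark 1.** The bound degrades continuously when the cables differ. Suppose $|R_e/L_e-\rho|\le\vartheta$ for all lines, $X=\{i\}$ and $Y=\{l\}$. In Step 3, let $g$ be the signed sum of $L_eI_e$ along a path from $i$ to $l$ of total inductance $L_*$. Then $|\dot g-pg-f|\le\vartheta\sqrt{L_*E}$, and the same estimates give

$$J_\alpha\ge\frac{2(\alpha-\rho)}{w(U)}\Big(\lambda^{-r}\sqrt{C_i^{-1}+C_l^{-1}}+\vartheta\sqrt{L_*}\Big)^{-2}.$$

### 3.3 Design of local controllers

Fix $0\le\mu<\nu\le2$ and $0<\alpha<\bar\alpha(\nu/\mu)$. We first construct a target output impedance and then approximate it at each DGU. Let $\Omega=\{s:\operatorname{Re}s\ge-\alpha\}$ and

$$a=\frac{(\sqrt\nu+\sqrt\mu)^2}4,\qquad b=\frac{(\sqrt\nu-\sqrt\mu)^2}4,$$

$$\tau(s)=\frac{(p+2\alpha)\,s}{p\,(s+2\alpha)},\qquad z_0(s)=-\frac{(p+2\alpha)\,s}{2\alpha\,(a-b\tau(s))}.$$

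On $\Omega$ we have $|\tau|\le\lambda<\Lambda(\nu/\mu)=\sqrt{a/b}\le a/b$, so $z_0$ is analytic there. Direct computation gives

$$F(s):=\frac{s-p}{z_0(s)}=\frac a{\tau(s)}+b\tau(s)-a-b .\tag{4}$$

The function $z_0$ is improper and must be rolled off. Write $c=F(\infty)=c_1+jc_2$. Then $c_2=(b-a/\lambda^2)\,2\alpha\omega_0/|p|^2\ne0$, and we can define

$$P(\zeta)=1+(\zeta+jc_2)\Big(\zeta+1+j\,\frac{1-c_1}{c_2}\Big).$$

This polynomial satisfies $P(0)=c$ and

$$P(\zeta)\notin(-\infty,0]\qquad\text{for }\operatorname{Re}\zeta\ge0 .\tag{5}$$

Indeed, $P(\zeta)=-\sigma\le0$ would give $\zeta+jc_2=-(1+\sigma)/\big(\zeta+1+j(1-c_1)/c_2\big)$, whose real part is negative.

For $\varepsilon>0$, the target impedance is

$$z(s)=\frac{c\,z_0(s)}{P(\varepsilon(s+\alpha))}.\tag{6}$$

It is analytic on $\Omega$, and its only zero there is a simple one at the origin. Moreover, $sz(s)\to\varepsilon^{-2}$ as $s\to\infty$.

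To obtain stability on arbitrary topologies we will use the condition

$$\nu=2\qquad\text{or}\qquad2\alpha\rho\le\rho^2+\omega_0^2 .\tag{7}$$

**Proposition 2.** For every small enough $\varepsilon$ there is $\delta>0$ such that $|s-p+\sigma z(s)|\ge\delta$ for all $s\in\Omega$ and $\sigma\in[\mu,\nu]$. If (7) holds, the same is true for all $\operatorname{Re}s\ge0$ and $\sigma\in[0,2]$.

*Proof.* We first show that $s-p+\sigma z_0(s)$ has no zero on these sets. At $s=0$ it equals $-p$. For $s\ne0$, by (4), it vanishes only if

$$b\tau^2-(a+b-\sigma)\tau+a=0 .$$

Note that $a+b-2\sqrt{ab}=\mu$ and $a+b+2\sqrt{ab}=\nu$. For $\sigma\in[\mu,\nu]$, both roots therefore have modulus $\sqrt{a/b}>\lambda$, which $|\tau|$ does not reach on $\Omega$.

For $0\le\sigma<\mu$, the roots are real and at least $1$. This is because they are positive, their product exceeds $1$, and the polynomial equals $\sigma\ge0$ at $\tau=1$. For $\sigma>\nu$, the roots are negative. In both cases, under (7),

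$$\operatorname{Re}\Big(1+\frac{2\alpha}s\Big)=\frac{1-2\alpha\rho/|p|^2}{\tau}<1,$$

and hence $\operatorname{Re}s<0$.

Now suppose that $s-p+\sigma z(s)$ has zeros $(s_n,\sigma_n)$ in these sets for a sequence $\varepsilon_n\to0$. Passing to a subsequence, $\sigma_n\to\sigma$, and $s_n$ either converges or tends to infinity. A finite limit gives a zero of $s-p+\sigma z_0(s)$, which we have excluded. If $s_n\to\infty$, then $\zeta_n=\varepsilon_n(s_n+\alpha)$ satisfies

$$P(\zeta_n)=-\sigma_nc/F(s_n)\to-\sigma .$$

So $\zeta_n$ is bounded, and any limit point contradicts (5).

Thus, for small $\varepsilon$, the function has no zeros. It is continuous and tends to infinity with $s$, uniformly in $\sigma$, so $\delta$ exists. ∎

Fix such an $\varepsilon$ and let $Q(s)=K^2/(s+\alpha+K)^2$ with $K>0$. Given a gain $G_i\in[D_-,D_+]$, the controller of DGU $i$ is

$$
\begin{aligned}
k_iI_i^*&=-Q(s)\Big[\frac{G_i}{z(s)}-C_i(s+j\omega_0)\Big]V_i,\\
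u_i&=(R_{ti}+j\omega_0L_{ti})I_{ti}+k_iV_i+L_{ti}\big(\dot I_i^*-2\alpha(I_{ti}-I_i^*)\big).
\end{aligned}\tag{8}
$$

The filter $Q$ is used as in a disturbance observer, to cancel the capacitor over a wide band. The transfer function in the first line is strictly proper, so $\dot I_i^*$ is available without differentiation. We realize it in controllable canonical form with denominator

$$\Delta(s)=s(s+2\alpha)(s+\alpha+K)^2 .$$

Since $\Delta(0)=0$, a fixed combination of its four states is the integrator $v_i$. Hence (8) is a local controller.

**Proposition 3.** For large $K$, the state matrix $A_i$ of DGU $i$ with controller (8) has no eigenvalue in $\Omega$. Its transfer function from $(BI)_i$ to $V_i$ is $-z_i(s)/G_i$, where $\sup_\Omega|z_i-z|\to0$ as $K\to\infty$. Both statements hold uniformly on $\Theta\times[D_-,D_+]$.

*Proof.* The error $I_{ti}-I_i^*$ evolves autonomously with eigenvalue $-2\alpha$. Substituting $I_{ti}=I_i^*$ in (1) gives $z_i=z/\psi_i$, where

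$$\psi_i=Q+(1-Q)\frac{C_i}{G_i}(s+j\omega_0)z .$$

The characteristic polynomial of $A_i$ is proportional to $(s+2\alpha)\Delta\psi_i/z$, and $\Delta/z$ has no zero in $\Omega$. With $\zeta=(s+\alpha)/K$ and $m=C_i/(G_i\varepsilon^2)$,

$$\psi_i=\frac{1+2m\zeta+m\zeta^2}{(1+\zeta)^2}+\frac{C_i}{G_i}(1-Q)\big[(s+j\omega_0)z-\varepsilon^{-2}\big].$$

The first term has a Hurwitz numerator and tends to $m$ at infinity. Since $m$ ranges over a compact subset of $(0,\infty)$, this term is bounded away from zero on $\Omega$, independently of $K$.

The second term tends to zero uniformly on $\Omega$ as $K\to\infty$. Indeed, the bracket is bounded and vanishes at infinity, while $|1-Q|\le2$ and $Q\to1$ uniformly on bounded sets.

So $1/\psi_i$ is uniformly bounded on $\Omega$ for large $K$, which proves the first claim. The second follows because $\psi_i\to1$ uniformly on bounded sets and $z$ vanishes at infinity. ∎

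Fix $K$ so that the first claim holds and $|z_i-z|\le\delta/4$ on $\Omega$. Let $\mathbf x$ collect the states of all DGUs and controllers, together with $\xi=L^{1/2}I$.

**Proposition 4.** Let Assumption 1 hold, and use (8) with $G_i\in[D_i,D_+]$. Put $G=\operatorname{diag}(G_i)$.

(i) Suppose that the nonzero eigenvalues of $G^{-1}BL^{-1}B^T$ lie in $[\mu,\nu]$. Then the closed loop is asymptotically stable, and all loop-free initial states satisfy
$$\|\mathbf x(t)\|\le Me^{-\alpha t}\|\mathbf x(0)\|,$$
where $M$ does not depend on the ImG.

(ii) If (7) holds, the closed loop is asymptotically stable whatever these eigenvalues are.

*Proof.* Let $W=G^{-1/2}BL^{-1/2}$. Then $\|W\|^2\le2$ and

$$\dot\xi=p\xi+W^TG^{1/2}V,\qquad BI=G^{1/2}W\xi .$$

Loop-free states are those with $\xi\in\operatorname{range}W^T$. The component of $\xi$ in $\ker W$ is decoupled and stable.

Let $\mathbf A$ be the closed-loop matrix restricted to loop-free states. In this proof, "bounded" means bounded independently of the ImG and of $s\in\Omega$. By compactness and Proposition 3, $\|\mathbf A\|$ and all $\|(s-A_i)^{-1}\|$ are bounded. The Schur complement of the DGU blocks in $s-\mathbf A$ is

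$$S(s)=s-p+W^T\operatorname{diag}(z_i(s))\,W .$$

It differs by at most $\delta/2$ in norm from the normal operator $s-p+z(s)W^TW$. On $\operatorname{range}W^T$, the eigenvalues of this operator have modulus at least $\delta$, by Proposition 2. Hence $\|S(s)^{-1}\|\le2/\delta$, and $(s-\mathbf A)^{-1}$ exists and is bounded on $\Omega$.

Choose a fixed $R>\alpha$ with $R\ge\|\mathbf A\|+1$ for all ImGs. Cauchy's formula for $e^{\mathbf At}$ on the boundary of $\{\operatorname{Re}s\le-\alpha,\ |s|\le R\}$ gives (i).

For (ii), repeat the estimate of $S(s)$ for $\operatorname{Re}s\ge0$, using the second part of Proposition 2. ∎

### 3.4 Algorithm and Plug-and-Play operations

**Algorithm 1.**

(A) Once for the whole family, choose $\mu$, $\nu$ and $\alpha<\bar\alpha(\nu/\mu)$. Then choose $\varepsilon$ and $K$ as in Section 3.3.

(B) At each DGU, implement (8) with $G_i=D_i$.

**Plugging-in operation.** The new DGU runs step (B). Each neighbour adds $1/L_e$ to its gain, where $e$ is its new line. No other controller changes.

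**Unplugging operation.** Each neighbour subtracts $1/L_e$ from its gain.

Under (7), any resulting ImG that satisfies Assumption 1 is stable. The spectral condition, which is global, is needed only for the guarantee on the rate.

### 3.5 Optimal rates

The next proposition provides networks on which bound (3) matches the design.

**Proposition 5.** Let $0\le\mu<1<\nu$ and $\mu+\nu\le2$. Fix a DGU with capacitance $C$, a strength $D_0>0$, an integer $r\ge1$ and a rational $q>\Lambda(\nu/\mu)^2$. There is an ImG made of copies of this DGU, with ratio $\rho$ and all strengths equal to $D_0$, that has the following properties.

(i) The nonzero eigenvalues of its normalized Laplacian lie in $(\mu,\nu)$. As $q$ and $r$ vary, they are dense in this interval.

(ii) For $\alpha>\rho$, all stabilizing local controllers satisfy $J_\alpha\ge(\alpha-\rho)(C/D_0)(\lambda^2/q)^r$.

*Proof.* Define $a_q,b_q>0$ by $a_q+b_q=(\mu+\nu)/2\le1$ and $a_q=qb_q$. Then $2\sqrt{a_qb_q}<(\nu-\mu)/2$, with equality in the limit $q\downarrow\Lambda(\nu/\mu)^2$.

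Arrange the DGUs in layers $k=0,\dots,2r-1$ of sizes $n_k=n_0q^k$, where $n_0$ is large and makes all sizes integers. Join each DGU of layer $k$ to each DGU of layer $k+1$ by a line with $1/L_e=D_0a_q/n_{k+1}$. Inside layer $k$, join all pairs by lines with $1/L_e=D_0h_k/(n_k-1)$, where

$$h_0=1-a_q,\qquad h_{2r-1}=1-b_q,\qquad h_k=1-a_q-b_q\ \text{ otherwise}.$$

These lines are omitted if $h_k=0$. All strengths equal $D_0$.

Vectors supported on layer $k$ with zero sum are eigenvectors with eigenvalue $1+h_k/(n_k-1)$. This lies in $(\mu,\nu)$ for large $n_0$.

Next consider vectors that are constant on layers. The normalized Laplacian acts on their $2r-1$ successive differences as the tridiagonal Toeplitz matrix with diagonals $-b_q$, $a_q+b_q$, $-a_q$. So the remaining nonzero eigenvalues are

$$a_q+b_q-2\sqrt{a_qb_q}\,\cos\frac{l\pi}{2r},\qquad l=1,\dots,2r-1 .$$

This proves (i).

For (ii), apply (3) with $U$ the first $r$ layers, $X$ the first layer and $Y$ the last. Here $w(U)=D_0a_qn_{r-1}\le D_0n_0q^r$ and $C(X)^{-1}+C(Y)^{-1}\le2/(n_0C)$. ∎

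We can now solve Problem 1.

**Theorem 1.** Let $0\le\mu<1<\nu$ and $\mu+\nu\le2$. On $\mathcal F(\mu,\nu)$,

$$\boxed{\ \alpha_{\rm PnP}=\alpha_{\rm C}=\bar\alpha\Big(\frac\nu\mu\Big),\qquad \alpha_{\rm LI}=\bar\alpha\Big(\frac{\nu D_+}{\mu D_-}\Big).\ }$$

*Proof.* By Proposition 4(i), Algorithm 1 achieves every rate below $\bar\alpha(\nu/\mu)$. If $\alpha>\bar\alpha(\nu/\mu)$, choose a rational $q$ with $\Lambda(\nu/\mu)^2<q<\lambda^2$. Proposition 5 with $D_0=D_+$ and $r\to\infty$ shows that no design has rate $\alpha$. This proves the first formula.

Controller (8) with $G_i=D_+$ is line-independent. With $W=D^{-1/2}BL^{-1/2}$, we have, as quadratic forms,

$$\frac{D_-}{D_+}W^TW\ \le\ \frac1{D_+}L^{-1/2}B^TBL^{-1/2}\ \le\ W^TW .$$

So Proposition 4(i) applies with the interval $[\mu D_-/D_+,\nu]$. This gives the lower bound on $\alpha_{\rm LI}$.

For the upper bound we may assume $D_-<D_+$, since otherwise $\alpha_{\rm LI}\le\alpha_{\rm C}$ suffices. Suppose that a line-independent design has rate $\alpha$, with $J_\alpha\le\bar J$ on $\mathcal F(\mu,\nu)$. Consider ImGs made of copies of one DGU, all of which receive the same controller. A real singular value decomposition of $BL^{-1/2}$ splits such a closed loop into three kinds of part:

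- the loop currents;
- one isolated controlled DGU;
- for each nonzero eigenvalue $\sigma$ of $BL^{-1}B^T$, a system $\Sigma(\sigma)$ in which one controlled DGU delivers the current $\sqrt\sigma\,\xi$, with $\dot\xi=p\xi+\sqrt\sigma\,V$.

The energy is the sum of the energies of the parts. Thus the ImG is stable exactly when all parts are, and $J_\alpha$ is the largest cost among the parts of the last two kinds.

Let $\sigma\in(\mu D_-,\nu D_+)$. The open intervals $(\sigma/D_+,\sigma/D_-)$ and $(\mu,\nu)$ intersect. By Proposition 5(i) with a suitable $D_0\in[D_-,D_+]$, the system $\Sigma(\sigma)$ occurs in a member of $\mathcal F(\mu,\nu)$. It is therefore stable with cost at most $\bar J$, and so is the isolated DGU.

Consequently, the same controller gives stability and $J_\alpha\le\bar J$ on every network of such copies for which $BL^{-1}B^T$ has its nonzero eigenvalues in $(\mu D_-,\nu D_+)$. This holds even if the network is outside $\mathcal F(\mu,\nu)$. It holds in particular for the networks of Proposition 5 built from

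$$D_0=\frac{\mu D_-+\nu D_+}2,\qquad\mu'=\frac{\mu D_-}{D_0},\qquad\nu'=\frac{\nu D_+}{D_0},$$

which satisfy $\mu'<1<\nu'$ and $\mu'+\nu'=2$. Letting $r\to\infty$ as before gives $\alpha\le\bar\alpha(\nu'/\mu')$. ∎

**Remark 2.** If only a lower bound $\mu\in(0,1)$ on the gap is known, the family is $\mathcal F(\mu,2)\supseteq\mathcal F(\mu,2-\mu)$. Proposition 4 and Theorem 1 then give
$$\bar\alpha(2/\mu)\le\alpha_{\rm PnP}\le\alpha_{\rm C}\le\bar\alpha(2/\mu-1).$$

**Remark 3.** For $\mu>0$, the limit is caused by decentralization. A controller that measures the whole state can assign $\ddot V$. After scaling by $D^{1/2}$, the singular vectors of $W$ split the loop-free dynamics into a triple integrator and the systems
$$\dot v=-V,\qquad\ddot V=u,\qquad\dot\xi=p\xi+\sqrt\sigma\,V,\qquad\sigma\in[\mu,\nu].$$
These form a compact set of controllable systems, so any rate can be obtained uniformly.

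The networks in Proposition 5 have many lines per DGU. The next result covers arbitrary families and sparse networks.

**Proposition 6.** Let $\mathcal F$ be any family satisfying Assumption 1.

(i) If the gaps are bounded away from zero, all three optimal rates exceed $\rho$. Otherwise all three equal $\rho$.

(ii) If $\mathcal F$ contains arbitrarily large ImGs with at most $d\ge3$ lines per DGU, then
$$\alpha_{\rm C}\le\alpha_d:=\tfrac12\Big(\rho+\sqrt{(d-1)\rho^2+(d-2)\omega_0^2}\Big).$$
Conversely, for every $0<\alpha<\alpha_d$, Algorithm 1 achieves rate $\alpha$ on some such family.

*Proof.* (i) Apply Proposition 4 with $G_i=D_+$ and $\nu=2$. Taking $\mu=0$ gives $\alpha_{\rm LI}\ge\rho$. A uniform gap allows some $\mu>0$, and then $\alpha_{\rm LI}>\rho$.

Cheeger's inequality [14] states that a network with gap $\sigma_2$ has a cut with

$$w(U)\le\sqrt{2\sigma_2}\,\min\Big\{\sum_{i\in U}D_i,\ \sum_{i\notin U}D_i\Big\}.$$

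Use (3) with $r=1$, $X=U$ and $Y=U^c$. For each $\alpha>\rho$, this bounds $J_\alpha$ below by a fixed positive multiple of $\sigma_2^{-1/2}$. Hence $\alpha_{\rm C}\le\rho$ if the gaps approach zero.

(ii) The diameters are unbounded, so for each $r$ some member has DGUs $i$ and $l$ at distance at least $2r-1$. Take $X=\{i\}$, $Y=\{l\}$ and $U$ the ball of radius $r-1$ around $i$. Then

$$w(U)\le D_+|U|\le3D_+(d-1)^{r-1}.$$

By (3), a rate $\alpha>\rho$ requires $\lambda^2\le d-1$, which is $\alpha\le\alpha_d$.

By Friedman's theorem [15], for every $\eta>0$ there are arbitrarily large $d$-regular graphs whose adjacency eigenvalues, except the largest, have modulus at most $2\sqrt{d-1}+\eta$. With $L_e=d/D_+$ and $\eta$ small, these graphs give members of $\mathcal F(\mu,\nu)$ for $\mu,\nu=1\mp(2\sqrt{d-1}+\eta)/d$. As $\eta\to0$, $\Lambda(\nu/\mu)^2\to d-1$, and Proposition 4 concludes the proof. ∎

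Radial networks of bounded degree and growing size have gaps tending to zero, because one line separates them into two parts of comparable size. They are therefore limited to the rate $\rho$. With three lines per DGU, suitably meshed networks of arbitrarily large size allow a rate above $\omega_0/2$.

## 4 Numerical examples

We evaluate (2) for $\omega_0=377$ rad/s and $\rho=2\ \mathrm s^{-1}$, a ratio typical of the lines in [1]. The numbers come from the formulas, and no simulation is involved.

### 4.1 Scenario 1

Take $\mu,\nu=1\mp2\sqrt2/3$, the limiting interval for $d=3$. Theorem 1 gives the following rates, in $\mathrm s^{-1}$.

| $D_+/D_-$ | 1 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|
| Centrally tuned or PnP | 189.5 | 189.5 | 189.5 | 189.5 |
| Line-independent | 189.5 | 93.9 | 51.3 | 2 |

As the strengths become more diverse, line-independent design falls back to the natural rate of the lines. PnP design loses nothing.

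### 4.2 Scenario 2

Consider the meshed 10-DGU network of [1], with its inductances and with resistances reset to $R_e=\rho L_e$. Here $\sum_iD_i<37.9\ \mathrm H^{-1}$, and any two DGUs are joined by a path of inductance at most $2.85$ H. If $y$ is real and $\sum_iD_iy_i=0$, then

$$\sum_iD_iy_i^2\le\frac{37.9}4(\max y-\min y)^2\le\frac{37.9\cdot2.85}4\,y^TBL^{-1}B^Ty .$$

So the gap is at least $0.037$. Since $\bar\alpha(2/0.037)>161$, Algorithm 1 with $\nu=2$ provides the rate $160\ \mathrm s^{-1}$, eighty times that of the lines. PnP operations that respect Assumption 1 preserve stability. They also preserve this rate as long as the gap stays at least $0.037$.

## 5 Conclusions

For ImGs with a common $R/L$ ratio, decentralized linear control with integrators has a limited size-independent decay rate. On the families of Theorem 1, retuning one gain at each neighbour approaches this limit, and knowing the whole model gives no further improvement. Giving up retuning multiplies the ratio $\nu/\mu$ in (2) by exactly $D_+/D_-$.

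The optimality is in the worst case over a family, and it concerns the rate only. We have not optimized the constant $M$ or the bandwidths $1/\varepsilon$ and $K$, which may be large. Controller (8) also has three more complex states than the one in [1]. The exact rates for $\mu+\nu>2$, for mixed cables and under bandwidth limits remain open.
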